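# False equilibria of distributed social power perception in Friedkin–Johnsen influence networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the perceived-reflected-appraisal dynamics of Tian et al., stubborn individuals estimate their social power from local information and use the estimates as self-weights. The true social power is the only equilibrium in the probability simplex, but trajectories can leave the simplex. We ask where else a group can come to rest, and whether it can be attracted there. For every influence network in which all individuals are stubborn, we classify all equilibria. Every complex solution of the equilibrium equations is real and nondegenerate. It is determined by its set of *overclaimers*, the individuals whose perceived power exceeds one, and an explicit weighted minority rule decides which sets occur. A false equilibrium is unstable unless the number of overclaimers is even and some partially stubborn individual perceives a power between 1/2 and 1. On undirected networks it is always unstable. However, for every even $m\ge2$ we construct a large directed network with at least $2^m$ exponentially stable false equilibria, each with $m$ overclaimers. In this network the true social power is unstable, and a relatively open set of initial perceptions in the simplex converges to a false equilibrium.

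## I. Introduction

Social power measures how much an individual shapes the opinions of a group [2]. In the Friedkin–Johnsen (FJ) model [3], it is the average weight of the individual's initial opinion in the final opinions [4]. Under reflected appraisal, individuals adopt their power as their self-weight, so that power and influence evolve together [4]–[6].

Since power depends on the whole network, individuals must estimate it. Local estimation rules for the DeGroot model were studied in [5], [7], [8], with estimates confined to the probability simplex. Tian et al. [1] introduced a rule for the FJ model that allows arbitrary real initial perceptions. They proved that the true social power is its only equilibrium in the simplex, and gave sufficient conditions for convergence to it.

The rule of [1] does not preserve the simplex. Uniqueness in the simplex therefore leaves a basic question open: if the perceptions have converged, are they correct? An individual who sees only its neighbors may be unable to tell. The closest results are in [1] itself. Its Theorem 2 gives uniqueness in certain hyperrectangles under conditions on the parameters. Its Theorem 3 treats a star with a fully stubborn center, where the equations decouple and each partially stubborn leaf has a second, repelling fixed point. We know of no analysis of equilibria outside the simplex for general networks.

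Related models behave in different ways. The signed DeGroot–Friedkin dynamics of [9] can leave the simplex, and conditions are given there for its limit to lie in the simplex. Multilinear PageRank can have non-stochastic solutions [10], and self-validating rankings can have several stochastic ones [11]. For power networks with symmetric coupling and constant power terms of one sign, monotonicity shows that generically at most one equilibrium is stable [12]. The dynamics of [1] is in general neither symmetric nor monotone.

*Contribution.* We assume, as in [1], that all individuals are stubborn. We first classify all equilibria, with no connectivity assumption (Theorem 1). They correspond one-to-one to the coalitions of partially stubborn individuals that are strict weighted minorities in each closed class. The empty coalition gives the true social power, so the classification contains the uniqueness theorem of [1].

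We then show that a false equilibrium is unstable unless its coalition has even size and a further, partially stubborn individual perceives a power in $(1/2,1)$ (Theorem 2). This exception occurs for every positive even size, robustly, and it can attract initial perceptions in the simplex (Theorem 3). Thus convergence does not certify correctness.

Finally, we give two classes of networks in which convergence does certify correctness, for almost every initial perception (Theorem 4). They include undirected networks, stars, and all networks satisfying the main convergence condition of [1].

*Organization.* Section II states the problem. Section III classifies the equilibria, and Section IV studies their stability. Section V treats structured networks, and Section VI concludes. The proofs of the theorems are in the appendices.

*Notation.* We write $\mathbf 1$ for the all-ones vector, $\mathbf e_i$ for a standard basis vector, $[x]=\operatorname{diag}(x)$, and $\Delta_n$ for the probability simplex. For an index set $U$, let $x(U)=\sum_{i\in U}x_i$ and $Q(j,U)=\sum_{i\in U}Q_{ji}$, and let $Q_{UU}$ be the principal submatrix on $U$. The spectral radius is $\rho(\cdot)$, and $\mathbb D$ is the closed complex unit disk. The digraph $\mathcal G(Q)$ has an edge $i\to j$ when $Q_{ij}>0$.

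## II. Problem formulation

### A. True and perceived social power

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. Individual $i$ has susceptibility $a_i$, and $A=\operatorname{diag}(a_1,\dots,a_n)$. The relative influence matrix $C$ is row-stochastic with zero diagonal. Self-weights $x$ give the influence matrix $W(x)=[x]+(I-[x])C$.

**Assumption 1.** We have $0\le a_i<1$ for all $i$, and $A\neq0$.

Individuals in $\mathcal V_{\rm f}=\{i: a_i=0\}$ are *fully stubborn*, and those in $\mathcal V_{\rm p}=\{i:a_i>0\}$ are *partially stubborn*. The *true social power* under reflected appraisal is the vector $p^*\in\operatorname{int}\Delta_n$ satisfying
$$p^*=(I-A)(I-W^\top(p^*)A)^{-1}\mathbf 1/n .$$
It exists by [6] and is unique by [1]. It is an equilibrium of the perception dynamics of [1],
$$p(s+1)=(I-A)W^\top(p(s))A(I-A)^{-1}p(s)+(I-A)\mathbf 1/n,\qquad p(0)\in\mathbb R^n. \tag{1}$$
As in [1], $W(p(s))$ may have negative entries.

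### B. Flow form and linearization

Put $r_i=a_i/(1-a_i)$, and call $u_i=u_i(p)=r_ip_i(1-p_i)$ the *flow* of $i$. Then (1) reads
$$p_i(s+1)=a_ip_i(s)^2+(1-a_i)\Big(\frac1n+\sum_jC_{ji}u_j(p(s))\Big), \tag{2}$$
and its equilibria are the solutions of
$$p+(I-C^\top)u(p)=\mathbf 1/n. \tag{3}$$
Summing (3) gives $\mathbf 1^\top p=1$. Define
$$J(p)=[\alpha]+[\beta]C,\qquad \alpha_i=2a_ip_i,\quad \beta_i=a_i(1-2p_i). \tag{4}$$
The Jacobian of (1) is $(I-A)J^\top(I-A)^{-1}$, and that of the left side of (3) is $(I-J)^\top(I-A)^{-1}$. We call an equilibrium *stable* if $\rho(J)<1$ and *unstable* if $\rho(J)>1$. These conditions imply local exponential stability and Lyapunov instability, respectively.

### C. False equilibria

An equilibrium other than $p^*$ is called *false*. The set of *overclaimers* at $p$ is
$$S(p)=\{i:p_i>1\}.$$

**Problem** (False perception of social power). Under Assumption 1, (i) find all equilibria of (1), and (ii) decide whether a false equilibrium can be stable.

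## III. Equilibria: reality, number and coalition structure

A *closed class* is a set $K\subseteq\mathcal V_{\rm p}$ for which $C_{KK}$ is irreducible and row-stochastic. Let $\pi$ be the stationary distribution of $C_{KK}$, and give each $i\in K$ the weight
$$w_i=\sqrt{\pi_i/r_i}=\sqrt{\pi_i(1-a_i)/a_i}. \tag{5}$$
A set $S\subseteq\mathcal V_{\rm p}$ is a *minority coalition* if $w(S\cap K)<w(K\setminus S)$ for every closed class $K$.

**Theorem 1** (Classification of equilibria). *Suppose that Assumption 1 holds. Then:*

*(i) every solution $p\in\mathbb C^n$ of (3) is real and has no entry equal to $1$;*

*(ii) the map $p\mapsto S(p)$ is a bijection from the equilibria of (1) onto the minority coalitions, and $S(p^*)=\emptyset$;*

*(iii) every equilibrium satisfies $(-1)^{|S(p)|}\det(I-J(p))>0$.*

Theorem 1 is proved in Appendix B. It says that any minority can sustain a belief in its own excessive power, and can do so in exactly one way. The weights grow with centrality and with stubbornness, so central and stubborn members of a closed class are the hardest to include.

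**Corollary 1** (Number of equilibria). *Suppose that Assumption 1 holds and that there are $c$ closed classes. Then (1) has at most $2^{|\mathcal V_{\rm p}|-c}$ equilibria. Equality holds if and only if no closed class splits into two parts of equal weight.*

*Proof.* Of two complementary subsets of a closed class, exactly one is a strict minority, unless they tie. Partially stubborn individuals outside the closed classes are unconstrained. ∎

**Example 1** (Three identical individuals). Let $n=3$, $a_i=1/2$, and $C_{ij}=1/2$ for $i\ne j$. The minority coalitions are the empty set and the singletons. The equilibria are $p^*=\mathbf 1/3$ and the three permutations of $(7/3,-2/3,-2/3)$. At each false equilibrium, $J$ has eigenvalues $7/4$, $1/2$ and $-5/4$.

## IV. Stability of false equilibria

### A. Necessary conditions

Call $k\in\mathcal V_{\rm p}$ a *leader* at $p$ if $1/2<p_k<1$. An equilibrium has at most one leader, by Lemma A.1.

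**Theorem 2** (Obstructions to stability). *Suppose that Assumption 1 holds, and let $p$ be an equilibrium of (1).*

*(i) If $|S(p)|$ is odd, then $J(p)$ has a real eigenvalue greater than $1$.*

*(ii) If $p$ has no leader, then exactly $|S(p)|$ eigenvalues of $J(p)$, counted with multiplicity, have real part greater than $1$.*

*Hence a false equilibrium is unstable unless it has a leader and an even number of overclaimers.*

Theorem 2 is proved in Appendix C.

### B. Stable false perception

The case left open by Theorem 2 does occur.

**Theorem 3** (Existence of stable false equilibria). *For every even $m\ge2$ there are $n$, $A$ and $C$, with $0<a_i<1$ for all $i$ and $C_{ij}>0$ for all $i\ne j$, such that:*

*(i) system (1) has at least $2^m$ stable false equilibria, each with exactly $m$ overclaimers;*

*(ii) the true social power $p^*$ is an unstable equilibrium of (1);*

*(iii) all trajectories from some nonempty relatively open subset of $\Delta_n$ converge to one of these false equilibria.*

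*These properties persist under small changes of $A$ and $C$.*

Theorem 3 is proved in Appendix D. Together with Theorem 2, it shows that a positive integer is the number of overclaimers of a stable equilibrium of some network if and only if it is even.

In the construction, each overclaimer exchanges influence with a close partner, which slows its instability. The pairs form a ring with a leader, and the feedback around this ring is negative when $m$ is even. Chains of highly susceptible individuals act as delay lines, and their weights are chosen to stabilize the ring. The networks are very large, and we do not estimate their size.

## V. False equilibria in structured networks

Call $C$ *componentwise reversible* if there is a vector $\omega>0$ such that $\omega_iC_{ij}=\omega_jC_{ji}$ whenever $i$ and $j$ lie in the same strongly connected component of $\mathcal G(C)$. This covers every star, and every undirected network, meaning the row normalization of a symmetric nonnegative matrix. We also consider the condition of [1, Theorem 2]:
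$$\sum_jC_{ji}r_j\le r_i+\frac{2(n-2)}n\qquad\text{for all } i\in\mathcal V_{\rm p}. \tag{6}$$

**Theorem 4** (Networks without stable false equilibria). *Suppose that Assumption 1 holds, and that $C$ is componentwise reversible or (6) holds. Then:*

*(i) at every equilibrium $p$, at least $|S(p)|$ eigenvalues of $J(p)$ have real part greater than $1$, and exactly $|S(p)|$ do under (6);*

*(ii) the set of $p(0)\in\mathbb R^n$ whose trajectory converges to a limit other than $p^*$ has Lebesgue measure zero.*

Theorem 4 is proved in Appendix C. It concerns the correctness of limits, and does not assert that trajectories converge.

**Corollary 2** (Homogeneous stubbornness). *Let $A=aI$ with $0<a<1$, and let $C$ be irreducible and doubly stochastic. For each integer $0\le l<n/2$, system (1) has exactly $\binom nl$ equilibria at which exactly $l$ eigenvalues of $J$ have real part greater than $1$. It has no other equilibria.*

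*Proof.* The weights (5) are equal and (6) holds. Apply Theorems 1 and 4. ∎

## VI. Conclusion

For stubborn individuals, the equilibria of the perceived-reflected-appraisal dynamics are indexed by minority coalitions. The false ones are unstable on undirected networks, but on directed networks they can be stable while the true one is not. We do not know the smallest group that admits a stable false equilibrium. We also do not know whether one can exist under homogeneous stubbornness, or coexist with a stable $p^*$.

## Appendix A. Auxiliary lemmas

We use the following standard facts.

- **(F1)** A system of $N$ polynomial equations in $N$ complex unknowns has at most as many isolated zeros, counted with multiplicity, as the product of its degrees. A zero is simple exactly when the Jacobian there is nonsingular. A bounded zero set is finite. Under a small change of coefficients, an isolated zero of multiplicity $\mu$ splits into nearby zeros of total multiplicity $\mu$ [13].
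- **(F2)** The Brouwer degree on a bounded open set is invariant under homotopies with no zero on the boundary. A nonzero degree implies a zero. If all zeros are simple, the degree is the sum of the signs of their Jacobian determinants [14].
- **(F3)** If a real matrix $Z$ has nonpositive off-diagonal entries and positive leading principal minors, then $Zx>0$ for some $x>0$ [15, Chapter 6].

We need a version of (3) that passes to subnetworks. Let $\mathcal I$ be a nonempty finite set. Let $Q$ be a nonnegative matrix on $\mathcal I$ with zero diagonal and row sums at most $1$. Let $r>0$ and $u_i=r_ip_i(1-p_i)$. Let $b\in\mathbb R^{\mathcal I}$ satisfy
$$b(U)\le1\ \text{ for all }U\subseteq\mathcal I,\quad\text{with equality only if }U=\mathcal I\text{ and }|\mathcal I|\ge2. \tag{7}$$
The entries of $b$ may be negative. For $t\in[0,1]$, define
$$\Psi_t(p)=p+(I-tQ^\top)u(p)-b .$$

**Lemma A.1** (Budget inequality). *Let $p$ be a real zero of $\Psi_t$, and let $M=\{i:0\le p_i\le1\}$. Then*
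$$p(M)+\sum_{j\in M}u_j\big(1-tQ(j,M)\big)\le b(M). \tag{8}$$
*In particular $p(M)\le1$. Moreover, no entry of $p$ equals $1$.*

*Proof.* We have $u_j\ge0$ on $M$ and $u_j<0$ off $M$. Summing the equations over $M$ and dropping the flows that come from outside $M$ gives (8).

Suppose that $p_i=1$. Then (7) and (8) force $M=\mathcal I$ and $p=\mathbf e_i$. Hence $u=0$ and $b=\mathbf e_i$, which violates (7) for $U=\{i\}$. ∎

The next lemma supplies the edge weights for Theorem 3. Writing a zero-free function as an exponential is familiar from strong stabilization [16]. Multipliers that make coefficients positive go back to Poincaré and Pólya; see [17] for a related result.

**Lemma A.2** (Zero-free completion with nonnegative coefficients). *Let $P$ be a real polynomial with $P(0)=1$, and let $N>\deg P$. There is a polynomial $q$ with nonnegative coefficients such that $P(z)+z^Nq(z)$ has no zero in $\mathbb D$.*

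*Proof.* Let $L$ be the Taylor polynomial of $\log P$ at $0$ through degree $N-1$. Obtain $\bar L$ from $L$ by taking absolute values of the coefficients. For $c>0$, put
$$H(z)=\frac{c\,z^Ne^{\bar L(z)}}{1-z/2},\qquad E=e^{L+H}.$$
Then $E$ is holomorphic and zero-free for $|z|<2$, and $E=P+O(z^N)$. Also
$$E=e^L+\frac{c\,z^N}{1-z/2}\;e^{L+\bar L}\;\frac{e^H-1}{H}.$$
The last two factors have nonnegative Taylor coefficients and constant term $1$. So for $k\ge N$, the coefficient of $z^k$ in $E$ is at least that in $e^L$ plus $c\,2^{N-k}$.

Since $e^L$ is entire, its coefficients are $O(2^{-k})$. For large $c$, all coefficients of $E$ from order $N$ on are therefore nonnegative. A sufficiently long Taylor polynomial of $E$ is zero-free on $\mathbb D$ and has the required form. ∎

## Appendix B. Proof of Theorem 1

Define closed classes, weights and minority coalitions for $(Q,r)$ as in Section III. For $S\subseteq\mathcal I$, let
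$$\Omega_S=\{p\in\mathbb R^{\mathcal I}: p_i>1\text{ for } i\in S,\ \ p_i<1\text{ for } i\notin S\}.$$

**Proposition B.1.** *Under (7), $\Psi_1$ has exactly one zero in $\Omega_S$ for each minority coalition $S$, and no other complex zeros. Its Jacobian determinant at that zero has sign $(-1)^{|S|}$.*

*Proof.* Let $N=|\mathcal I|$.

*Step 1: zeros of $\Psi_{t_0}$ when $\rho(t_0Q)<1$.* For $t\in[0,t_0]$, a complex zero of $\Psi_t$ satisfies $u(p)=(I-tQ^\top)^{-1}(b-p)$. The left side grows quadratically in $\|p\|$, and the right side at most linearly. So the zeros are bounded uniformly in $t$, and each $\Psi_t$ has finitely many.

By Lemma A.1, the degree of $\Psi_t$ on the intersection of $\Omega_S$ with a large ball does not depend on $t\in[0,t_0]$. At $t=0$ the equations decouple. The concave quadratic $x+r_ix(1-x)-b_i$ is positive at $x=1$. It has one root below $1$, with positive slope, and one above $1$, with negative slope. The degree is thus $(-1)^{|S|}$.

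Each of the $2^N$ sets $\Omega_S$ therefore contains a zero $p^S(t_0)$ of $\Psi_{t_0}$. By (F1), these are all the complex zeros, and they are simple. By (F2), their Jacobian determinants have signs $(-1)^{|S|}$. If $Q$ has no closed class, then $\rho(Q)<1$, and the choice $t_0=1$ proves the proposition.

*Step 2: $Q$ is irreducible and row-stochastic.* Here $N\ge2$, and every zero of $\Psi_1$ satisfies $\mathbf 1^\top p=b(\mathcal I)$.

(a) *There are finitely many complex zeros.* Otherwise there is a sequence of zeros with $\|p\|\to\infty$. Write $u=-\tau^2\pi+y$, where $\tau\in\mathbb C$ and $\mathbf 1^\top y=0$. The matrix $I-Q^\top$ is invertible on zero-sum vectors, and $(I-Q^\top)y=b-p$. Hence $\|y\|=O(\|p\|)$. Moreover,
$$(p_i-\tfrac12)^2=\tau^2w_i^2+\tfrac14-y_i/r_i. \tag{9}$$
It follows that $|\tau|$ and $\|p\|$ are of the same order. Along a subsequence, $p/\tau\to v$ with $v_i=\pm w_i$ and $\mathbf 1^\top v=0$. Then $y/\tau\to[\pi]f$, where $f$ is real and $(I-Q^\top)[\pi]f=-v$. Since $v\ne0$, the vector $f$ is not constant.

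Subtract $\tau^2v_i^2$ from (9), factor the left side and divide by $\tau$. This gives
$$p_i-\tfrac12-\tau v_i\ \longrightarrow\ -\frac{\pi_if_i}{2r_iv_i}=-\tfrac12v_if_i .$$
Summing over $i$, we obtain
$$b(\mathcal I)-\frac N2=-\tfrac12v^\top f=\tfrac14\sum_{i,j}\pi_iQ_{ij}(f_i-f_j)^2>0 .$$
This contradicts $b(\mathcal I)\le1\le N/2$.

(b) *The zeros are real and simple, with at most one in each $\Omega_S$.* By (a) and (F1), a zero $p$ of $\Psi_1$ of multiplicity $\mu$ is the limit, as $t\uparrow1$, of zeros of $\Psi_t$ of total multiplicity $\mu$. These are real by Step 1, so $p$ is real. By Lemma A.1, $p$ lies in some open set $\Omega_S$. For $t<1$, the only zero of $\Psi_t$ in $\Omega_S$ is the simple zero $p^S(t)$. Hence $\mu=1$ and $p=\lim_{t\uparrow1}p^S(t)$. This gives uniqueness in $\Omega_S$, and the sign of the determinant follows by continuity.

(c) *Every minority coalition occurs.* Suppose that $p=p^S(t)$ is unbounded as $t\uparrow1$. Along a subsequence, $\|p\|\to\infty$ and $p/\|p\|\to v\ne0$. Dividing the equations by $\|p\|^2$ shows that $(r_iv_i^2)_i$ is a positive multiple of $\pi$. So for some $c>0$ we have $v_i=cw_i$ on $S$ and $v_i=-cw_i$ off $S$.

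Eventually $\mathbf 1^\top u<0$, and then
$$\mathbf 1^\top p=b(\mathcal I)-(1-t)\mathbf 1^\top u\ge b(\mathcal I).$$
Thus $\mathbf 1^\top v\ge0$, that is, $w(S)\ge w(\mathcal I\setminus S)$. For a minority coalition, $p^S(t)$ is therefore bounded. Any limit point is a zero of $\Psi_1$, and it lies in $\Omega_S$ by Lemma A.1.

(d) *No other set occurs.* Replace one equation by the sum of all equations, which is linear. By (F1), there are at most $2^{N-1}$ zeros. If no set has the same weight as its complement, (c) already provides this many.

In general, suppose that $\Omega_S$ contains a zero and $w(S)\ge w(\mathcal I\setminus S)$. The zero is simple, so it persists in $\Omega_S$ under small changes of $r$. Choose a change that removes all ties and makes $w(S)>w(\mathcal I\setminus S)$. This contradicts the case without ties.

*Step 3: general $Q$.* Let $T$ be the set of indices that lie in no closed class. The equations on $T$ involve only the unknowns on $T$, and $\rho(Q_{TT})<1$. By Step 1, their solutions are real and correspond to all subsets of $T$.

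Fix one such solution, and let $M=\{j\in T:0\le p_j\le1\}$. The equations on a closed class $K$ have the form treated in Step 2, with $b'_i=b_i+\sum_{j\in T}Q_{ji}u_j$. For $U\subseteq K$, inequality (8) on $T$ gives
$$b'(U)\le b(U)+\sum_{j\in M}u_j\big(1-Q(j,M)\big)\le b(U\cup M).$$
Since $|K|\ge2$, the vector $b'$ satisfies (7) on $K$. So Step 2 applies to each class separately. The Jacobian is block triangular, so the signs multiply. ∎

To prove Theorem 1, take $\mathcal I=\mathcal V_{\rm p}$, $Q=C_{\mathcal V_{\rm p}\mathcal V_{\rm p}}$ and $b=\mathbf 1/n$. The remaining entries are determined by $p_i=1/n+\sum_{j\in\mathcal V_{\rm p}}C_{ji}u_j$ for $i\in\mathcal V_{\rm f}$. With $M\subseteq\mathcal V_{\rm p}$ as in Lemma A.1, they satisfy
$$p_i\le\frac1n+\sum_{j\in M}u_j\big(1-C(j,M)\big)\le\frac{1+|M|}n-p(M).$$
If $p(M)>0$, the last expression is less than $1$. If $p(M)=0$, the sum vanishes and $p_i\le1/n$. Hence $p_i<1$ on $\mathcal V_{\rm f}$.

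The rows of $J$ indexed by $\mathcal V_{\rm f}$ vanish, so $\det(I-J)=\det(I-J)_{\mathcal V_{\rm p}\mathcal V_{\rm p}}$. All three statements now follow from Proposition B.1 and $p^*\in\Delta_n$. ∎

## Appendix C. Proofs of Theorems 2 and 4

Fix an equilibrium $p$ and write $S=S(p)$. We restrict $J$ to $\mathcal V_{\rm p}$, which removes only zero eigenvalues. We first show that
$$(-1)^{|U\cap S|}\det(I-J)_{UU}>0\qquad\text{whenever }\ \mathcal V_{\rm p}\setminus S\subseteq U\subseteq\mathcal V_{\rm p}. \tag{10}$$
The restriction of $p$ to $U$ is a zero of $\Psi_1$ with $Q=C_{UU}$ and $b_i=1/n+\sum_{j\in S\setminus U}C_{ji}u_j$. Overclaimers have negative flow, so $b_i\le1/n$ and (7) holds. Proposition B.1 gives (10).

### A. Proof of Theorem 2

*Proof of (i).* The polynomial $\det(\lambda I-J)$ is negative at $\lambda=1$ by Theorem 1, and positive for large $\lambda$.

*Proof of (ii).* Without a leader, $\beta_i<0$ on $S$ and $\beta_i\ge0$ off $S$. Obtain $Z$ from $I-J$ by changing the sign of the rows in $S$. Then $Z$ has nonpositive off-diagonal entries.

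Order the indices with $S$ last. A row $i\notin S$ has sum at least $1-a_i>0$. So the leading principal minors inside $\mathcal V_{\rm p}\setminus S$ are positive, by diagonal dominance. The remaining ones are positive by (10). By (F3), $Zx>0$ for some $x>0$.

The Gershgorin disks of $[x]^{-1}(I-J)[x]$ therefore lie in the open left half-plane for $i\in S$, and in the open right half-plane for $i\notin S$. Hence exactly $|S|$ eigenvalues of $I-J$ have negative real part. ∎

### B. Proof of Theorem 4

*Proof of (i) under (6).* We use the estimate behind [1, Proposition 3]. Suppose that $k$ is a leader. By Lemma A.1, every other $j\in\mathcal V_{\rm p}$ has $p_j\le1-p_k$ or $p_j>1$. Hence $p_j(1-p_j)\le p_k(1-p_k)$, and (3) gives
$$p_k\le\frac1n+\Big(\sum_jC_{jk}r_j-r_k\Big)p_k(1-p_k)\le\frac1n+\frac{n-2}{2n}=\frac12 .$$
This is a contradiction, so Theorem 2(ii) applies.

*Proof of (i) under reversibility.* By Theorem 2(ii), we may assume that there is a leader $k$. By Lemma A.1, $\beta_i<0$ on $S\cup\{k\}$, and $\beta_i>0$ on the rest of $\mathcal V_{\rm p}$.

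Set to zero the entries of $J$ between different strongly connected components. These entries lie on no cycle, so no principal minor of $\lambda I-J$ changes. The matrix
$$H(\lambda)=[\omega][\beta]^{-1}(\lambda I-J)$$
is now symmetric for real $\lambda$.

Order the indices as $\mathcal V_{\rm p}\setminus(S\cup\{k\})$, then $k$, then $S$. The leading principal minors of $H(1)$ are positive before $k$ enters, by diagonal dominance. From then on they are negative, by (10). By Jacobi's signature rule, $H(1)$ is nonsingular and has exactly one negative eigenvalue.

For large $\lambda$, the matrix $H(\lambda)$ has $|S|+1$ negative eigenvalues. So $|S|$ of its ordered eigenvalues vanish somewhere in $(1,\infty)$. Thus $J$ has at least $|S|$ real eigenvalues greater than $1$, counted with multiplicity.

*Proof of (ii).* The coordinates in $\mathcal V_{\rm p}$ evolve under a polynomial map $F$ of their own. Its Jacobian determinant at $\mathbf 1/2$ is $\prod_{i\in\mathcal V_{\rm p}}a_i\ne0$. So $F$ is a local diffeomorphism outside a null set, and preimages of null sets are null.

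Consider a false equilibrium. By (i), the space splits into invariant subspaces $E^{\rm u}\ne\{0\}$ and $E^{\rm cs}$ of the derivative, belonging to the eigenvalues outside and inside $\mathbb D$. Choose adapted norms and a small ball around the equilibrium.

Suppose that the difference of two trajectories in the ball has a larger component in $E^{\rm u}$ than in $E^{\rm cs}$. It then keeps this property and grows geometrically for as long as both stay in the ball. So the points whose trajectories never leave the ball lie on a Lipschitz graph over a subset of $E^{\rm cs}$, which is a null set.

Every trajectory converging to the equilibrium eventually enters this null set. By Theorem 1 there are finitely many false equilibria, and (ii) follows. ∎

## Appendix D. Proof of Theorem 3

We first choose two polynomials and realize them as delay lines in a core network. We then analyze the core and complete it to a full group.

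### A. Choice of the weights

For $\sigma\in(0,1)$, put $d(z)=(1-z)^2-\sigma^2z^2$. For functions $G,R$ and $l=0,\dots,m$, put
$$\chi_l(z)=\Big(1-z+\frac z4G(z)\Big)d(z)^m+\frac{\sigma^{2m}}{16}z^{m+1}(2z-1)^lR(z). \tag{11}$$

**Lemma D.1.** *Let $m\ge2$ be even. There are $\sigma\in(0,1)$ and polynomials $G,R$, with nonnegative coefficients and zero constant terms, such that no $\chi_l$ vanishes on $\mathbb D$ and, with $\theta=R(1)$,*
$$0<\theta<\frac1{10m},\qquad G(1)=\frac12+\Big(\frac{3m}2-\frac14\Big)\theta,\qquad G\Big(\frac1{1+\theta}\Big)<\theta. \tag{12}$$

*Proof.* Write $\chi_l^0$ for (11) with $G=0$. Apply Lemma A.2 to $P(z)=(1-z)(1-2z)^m$ and $N=2m+1$. The resulting $q$ is nonzero, since $P(1)=0$. Put
$$\phi(z)=1-(1-\sigma)z,\qquad \zeta(z)=\frac{\sigma z}{\phi(z)},\qquad R(z)=16\sigma z^mq(\zeta(z)).$$
Since $1-z=\phi\,(1-\zeta)$ and $d=\phi^2(1-2\zeta)$, we have
$$\chi_l^0=\phi^N\big(P(\zeta)+(2z-1)^l\zeta^Nq(\zeta)\big).$$
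On $\mathbb D$ we have $|\phi|\ge\sigma$, $|\zeta|\le1$ and $|(1-z)\zeta|=|\sigma z(1-\zeta)|\le2\sigma$. The polynomial $(2z-1)^l-1$ is divisible by $1-z$. So the bracket differs from $P(\zeta)+\zeta^Nq(\zeta)$ by $O(\sigma)$, uniformly on $\mathbb D$.

Fix $\sigma$ so small that every $\chi^0_l$ is zero-free on $\mathbb D$ and $16\sigma q(1)<1/(10m)$. The Taylor series of $R$ has nonnegative coefficients and converges uniformly on $\mathbb D$. Replace $R$ by a Taylor polynomial long enough that every $\chi_l^0$ remains zero-free and $\theta=R(1)>0$.

Let $g$ be the value that (12) requires for $G(1)$. For $\eta\in(0,1)$, put
$$\ell(z)=\frac{\eta}{1-(1-\eta)z},\qquad G(z)=gz\,\ell(z).$$
Then $\chi_l/\chi_l^0=1+\ell h_l$, where $h_l=gz^2d^m/(4\chi_l^0)$ is Lipschitz on $\mathbb D$ and does not depend on $\eta$. The real polynomial $\chi_l^0$ equals $1$ at $0$ and has no zero in $[0,1]$. Since $m$ is even, it follows that
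$$h_l(1)=\frac{g\sigma^{2m}}{4\chi^0_l(1)}>0.$$
On $\mathbb D$ we have $\operatorname{Re}\ell>0$ and $|(1-z)\ell|\le2\eta$. Therefore
$$\operatorname{Re}(1+\ell h_l)\ge1-|\ell|\,|h_l-h_l(1)|\ge1-O(\eta).$$
Also $G(1/(1+\theta))\to0$ as $\eta\to0$. Fix a sufficiently small $\eta$, and replace $G$ by a long Taylor polynomial, rescaled to have the value $g$ at $1$. ∎

### B. The core network

The core consists of a node $0$, pairs $\{j,j'\}$ for $j=1,\dots,m$, and relay nodes. Its edges are as follows.

- We set $C_{01}=1/4$, and $C_{j,j+1}=\sigma^2$ for $1\le j<m$.
- Within each pair, $C_{jj'}=1-\sigma^2$ and $C_{j'j}=1$.
- Each nonzero term $G_kz^k$ of $G$ gives a cycle from $0$ to $0$ through $k$ new relays. Its first edge has weight $G_k$, and its other edges have weight $1$.
- Each nonzero term $R_kz^k$ of $R$ gives a path from $m$ to $0$ through $k$ new relays. Its first edge has weight $\sigma^2R_k$, and its other edges have weight $1$.

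By (12), $G(1)<3/4$ and $R(1)<1$. Nodes $0$ and $m$ give their remaining weight to one fully stubborn node outside the core, the *sink*. Set $a_0=3/4$, and set $r_i=1/\nu$ for every other core node, where $\nu>0$ is small.

We study the core under an external input $b$:
$$p_i(s+1)=a_ip_i(s)^2+(1-a_i)\Big(b_i+\sum_{j\in\text{core}}C_{ji}u_j(p(s))\Big). \tag{13}$$
A *transversal* is a set consisting of one node from each pair. There are $2^m$ transversals.

**Lemma D.2.** *Let $S$ be a transversal or the empty set. For all $(\nu,b)$ near $(0,\mathbf e_0)$ with $\nu>0$, system (13) has an equilibrium, continuous in $b$, with $p_i$ near $1$ on $S$ and near $0$ off $S\cup\{0\}$. If $S$ is a transversal, then $p_0$ is near $2/3$ and the equilibrium is stable. If $S=\emptyset$, then $p_0<1$ and it is unstable.*

*Proof.* *Existence.* Use $p_0$ and $(u_i)_{i\ne0}$ as unknowns. For $i\neq0$, put $p_i=\frac12\pm\sqrt{\frac14-\nu u_i}$, with the plus sign exactly on $S$. The equilibrium equations $p_i+u_i=b_i+\sum_jC_{ji}u_j$ are then smooth near $\nu=0$.

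At $(\nu,b)=(0,\mathbf e_0)$, the entry $p_i$ is $1$ on $S$ and $0$ off $S\cup\{0\}$. The equations for $i\ne0$ are linear in the flows. Given $u_0$, they have a unique solution, because the only cycles avoiding $0$ are the pairs, each of weight $1-\sigma^2<1$.

Summing the equations of all pairs gives $\sigma^2u_m=u_0/4-|S|$. The equation of node $0$ becomes
$$p_0+u_0=1+G(1)u_0+\theta\,(u_0/4-|S|).$$
By (12) and $u_0=3p_0(1-p_0)$, this is
$$p_0+3\kappa\,p_0(1-p_0)=1-\theta|S|,\qquad \kappa=\frac{1-3m\theta}2\in\Big(\frac7{20},\frac12\Big).$$
If $|S|=m$, then $p_0=2/3$ is a root, with slope $1-\kappa\neq0$. If $S=\emptyset$, then $p_0=1/(3\kappa)\in(2/3,1)$ is a simple root, the other root being $1$. In both cases the implicit function theorem gives the equilibrium.

*Linearization.* As $(\nu,b)\to(0,\mathbf e_0)$, the matrix (4) of the core tends to a matrix $\bar J=[\alpha]+[\beta]C$. Here $(\alpha_i,\beta_i)=(2,-1)$ on $S$, and $(\alpha_i,\beta_i)=(0,1)$ off $S\cup\{0\}$.

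The cycles of the core are the pairs, the cycles built from $G$, and the cycles $0\to1\to\dots\to m\to\dots\to0$ built from $R$. Expanding the determinant over disjoint cycles gives
$$\det(I-z\bar J)=\big(1-\alpha_0z-\beta_0zG(z)\big)\prod_{j=1}^md_j(z)-\frac{\beta_0}4\sigma^{2m}z^{m+1}R(z)\prod_{j=1}^m\beta_j(1-\alpha_{j'}z), \tag{14}$$
where $d_j(z)=(1-\alpha_jz)(1-\alpha_{j'}z)-(1-\sigma^2)\beta_j\beta_{j'}z^2$.

*Transversals.* Here $(\alpha_0,\beta_0)=(1,-1/4)$ and $d_j=d$. The factor $\beta_j(1-\alpha_{j'}z)$ equals $-1$ if $j\in S$, and $-(2z-1)$ if $j'\in S$. Since $m$ is even, (14) equals $\chi_l$, where $l$ is the number of primed nodes in $S$. Lemma D.1 gives $\rho(\bar J)<1$.

*The empty set.* Here $\alpha_0=1/(1-3m\theta)\ge1+6\theta$ and $-1<\beta_0<0$. Also $d_j(z)=1-(1-\sigma^2)z^2\ge\sigma^2$ on $[0,1]$. At $z_0=1/(1+\theta)$, (12) and (14) give
$$\frac{\det(I-z_0\bar J)}{z_0\prod_jd_j(z_0)}\le1+\theta-\alpha_0+G(z_0)+\frac\theta4<0 .$$
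So the determinant vanishes somewhere in $(0,z_0)$, and $\rho(\bar J)>1$.

By continuity, both spectral inequalities persist near $(0,\mathbf e_0)$. ∎

### C. The full group

Let $n_0$ be the size of the core, and let $n$ be large. Besides the core and the sink, we add two kinds of nodes.

- For each core node $i$, add two paths $x_i^+\to y_i^+\to i$ and $x_i^-\to y_i^-\to i$ with unit weights. These $4n_0$ nodes will steer a trajectory from the simplex to a false equilibrium.
- Add $n-5n_0-1$ *followers*, each giving weight $1$ to node $0$ and having $r=n^2/(n+1)$. A follower has the equilibrium perception $1/n^2$, with flow $1/n-1/n^2$.

The core then obeys (13) with the input $b_i(s)=1/n+\sum_{j\notin\text{core}}C_{ji}u_j(p(s))$. Put
$$\bar b=\frac3n\mathbf 1+(n-5n_0-1)\Big(\frac1n-\frac1{n^2}\Big)\mathbf e_0 .$$
Since $\bar b\to\mathbf e_0$ as $n\to\infty$, we can fix $n$ and $\nu$ so that Lemma D.2 applies to all $b$ near $\bar b$. Let $\hat p$ be one of the stable core equilibria that it gives for $\bar b$.

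*Initial perceptions.* Let $c_i^\pm>0$ be constants, chosen below, and let $X$ be large. Give $x_i^+$, $x_i^-$ and $y_i^+$ the susceptibility $1-X^{-3}$, and give $y_i^-$ the susceptibility $c_i^-X^{-2}$.

Start $x_i^+$ at $c_i^+X^{-3}$, start $x_i^-$ at $X^{-2}$, and start the followers at $1/n^2$. Start the nodes $y_i^\pm$ and the core at $0$. Give the remaining mass to the sink, so that $p(0)\in\Delta_n$.

By (2), the flows behave as follows as $X\to\infty$. The error terms in the last column are uniform in $s$.

| node | $s=0$ | $s=1$ | $s\ge2$ |
|---|---|---|---|
| $x_i^+$ | $c_i^++o(1)$ | $1/n+o(1)$ | $1/n+o(1)$ |
| $y_i^+$ | $0$ | $c_i^++1/n+o(1)$ | $2/n+o(1)$ |
| $x_i^-$ | $X(1+o(1))$ | $1/n+o(1)$ | $1/n+o(1)$ |
| $y_i^-$ | $0$ | $-c_i^-+o(1)$ | $o(1)$ |

In the first three rows, the perceptions are $O(X^{-2})$, so the term $ap^2$ in (2) is $o(X^{-3})$. The next flow is therefore $1/n$ plus the current inflow, up to $o(1)$. In the last row, the perception is $X(1+o(1))$ at $s=1$. It is $c_i^-+2/n+o(1)$ at $s=2$, and $2/n+o(1)$ afterwards.

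Hence the inputs of the core satisfy
$$b(0)=\bar b-\tfrac2n\mathbf 1,\qquad b(1)\to\bar b-\tfrac1n\mathbf 1+c^+-c^-,\qquad \sup_{s\ge2}\|b(s)-\bar b\|\to0 .$$
The state of the core at time $1$ depends on neither $X$ nor $c^\pm$. The input enters (13) through an invertible diagonal matrix, and $c^+-c^-$ can be any real vector. So we can choose $c^\pm$ such that the state of the core at time $2$ tends to $\hat p$ as $X\to\infty$.

*Convergence.* In an adapted norm, the map (13) is a contraction on a small closed ball around $\hat p$. For inputs near $\bar b$, it maps this ball into itself. Fix $X$ so large that the core stays in the ball for all $s\ge2$, and that every path node satisfies $|2ap|\le1/2$ for all $s\ge2$.

The perceptions of the path nodes then converge, first for the $x_i^\pm$ and then for the $y_i^\pm$. For large $X$ their limits lie in $(0,1/2)$. So $b(s)$ converges to some $b^\infty$ near $\bar b$. The core converges to the unique fixed point in the ball for the input $b^\infty$, which is the equilibrium of Lemma D.2.

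*Equilibria of the full group.* Each core equilibrium for $b^\infty$ extends to an equilibrium of (1), by taking the above limits outside the core and solving for the sink. The matrix $J$ is block triangular. Outside the core, its diagonal blocks are the scalars $2a_ip_i\in[0,1)$. So the extension is stable or unstable exactly when the core equilibrium is.

For a transversal $S$, we have $p_0$ near $2/3$ and $p_i$ near $1$ on $S$. Lemma A.1 then forces $p_i>1$ on $S$, so $S(p)=S$. This proves (i).

For $S=\emptyset$ there is no overclaimer, so the equilibrium is $p^*$ by Theorem 1. This proves (ii).

The basin of a stable equilibrium is open, and we have shown that one of these basins meets $\Delta_n$. This proves (iii).

*Robustness.* All these equilibria are simple, and their spectral inequalities are strict. The chosen trajectory enters a contraction neighborhood of its limit in finite time. So (i)–(iii) persist under small changes of $A$ and $C$. One such change makes the susceptibility of the sink and all off-diagonal entries of $C$ positive. ∎
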